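# Further Benefits of Being Distributional: Tight Second-Order Bounds with the Optimal Policy's Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that online distributional reinforcement learning (DistRL) with general function approximation can pay for the return variance of the optimal policy alone. The second-order bounds of Wang et al. (2024) pay for the variance of every policy that is played. Under their assumptions, we prove a PAC bound with the optimal policy's variance, without prior knowledge of that variance, and we reduce their lower-order term from $H^{2.5}$ to $H^2$. For the Q-type eluder dimension, a lower bound matches both terms up to logarithms in all parameters. For regret, adapting to the optimal policy's variance is impossible, and we determine the best trade-off. In low-rank MDPs, we compete with every policy at the price of its own variance, save a further $\sqrt H$ in the leading term, and remove the discretization of costs. Finally, we show that a model of the means alone cannot give our regret bound.

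## 1 Introduction

A reinforcement learning (RL) agent tries to make its expected total cost small. DistRL (Bellemare et al., 2017) does so by modelling the entire law of the cost-to-go. Wang, Oertell, Agarwal, Kallus and Sun (2024) gave a statistical reason for this choice. Under distributional Bellman completeness, they showed that the optimistic algorithm O-DISCO has regret

$$\tilde O\Big(H\sqrt{d\beta\textstyle\sum_{k=1}^K \mathrm{Var}(Z^{\pi^k})}+H^{2.5}d\beta\Big),\tag{1}$$

together with a corresponding PAC bound. Here $H$ is the horizon, $d$ is a distributional eluder dimension, $\beta$ is the log-size of the function class, and $Z^{\pi^k}$ is the return of the $k$-th policy played.

The variances in (1) depend on the algorithm, and they can all be large when the optimal return is deterministic. The offline bound of Wang et al. (2024) contains the optimal policy's variance instead, and they point out that their online argument cannot make this exchange. This leaves a question: can online DistRL pay only for the optimal policy's variance, and what is the best possible bound?

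We answer both parts. O-DISCO learns distributions but selects hypotheses by their means. We keep its confidence set and let the selection depend on the predicted spread as well. Our contributions are:

1. For online RL, we prove PAC and regret bounds with the optimal policy's variance and an $H^2$ lower-order term (Section 5). When the optimal return is deterministic, the PAC rate improves from $1/\sqrt K$ to $\tilde O(1/K)$.
2. For low-rank MDPs, we prove a second-order bound against every comparator policy, with horizon factors $\sqrt H$ and $H$ and with continuous costs (Section 5.1).
3. We prove matching lower bounds for the Q-type results. They also show that higher moments of the optimal return cannot improve the rate (Section 6).

## 2 Related Works

**Theory of DistRL.** Wang et al. (2023) introduced O-DISCO and the $\ell_1$ distributional eluder dimension, building on GOLF (Jin et al., 2021). The closest work to ours is Wang et al. (2024), whose setting and confidence set we use. Wu et al. (2023) propagate distributional Bellman errors in total variation, and our Lemma B.1 is a Hellinger version of that idea. Bakhtiari et al. (2025) show that eluder dimensions of this kind can be large for generalized linear models, a caveat that applies to our general theorem too.

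**Other second-order bounds.** Variance-dependent bounds are known for tabular MDPs (Zhou et al., 2023), linear MDPs (Zhao et al., 2026), model classes (Z. Wang et al., 2024) and contextual bandits (Jia et al., 2024; Pacchiano, 2024). To our knowledge, they all involve the variance encountered during learning or a maximum over policies. Jia et al. (2024) also prove lower bounds for the case $H=1$ of (1). Near-optimal worst-case PAC bounds for low-rank MDPs with a model class appear in arXiv:2612.28975.

**Bounds with the comparator's variance.** Such bounds are known with full feedback (Cesa-Bianchi et al., 2007; Maurer and Pontil, 2009; Wang, Kallus and Sun, 2024). They are also known for logistic bandits, where the mean determines the variance (Abeille et al., 2021). An obstacle to obtaining them through the decision-estimation coefficient is given in arXiv:2612.34157 (Appendix F.4).

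We borrow variance penalization from the full-feedback literature. The entropic Bellman equation is due to Howard and Matheson (1972), and Fei et al. (2021) combine it with optimism for a risk-sensitive objective. Our objective is risk-neutral. Our regret trade-off is in the spirit of Lattimore (2015).

## 3 Preliminaries

**Reinforcement Learning.** An MDP has horizon $H$ and $A$ actions. At step $h$, the pair $(x,a)$ produces a cost $c\sim C_h(x,a)$ and, independently, a next state $x'\sim P_h(x,a)$. Costs are nonnegative, and every cost-to-go lies in $[0,1]$. We write $Z^\pi(x)$ for the return of $\pi$ from $x$, and also for its law. Its mean is $V^\pi(x)$.

In each of $K\ge2$ rounds, an adaptive adversary chooses an initial state $x_{1,k}$ and the learner chooses a policy $\pi^k$. The regret is

$$\mathrm{Reg}(K)=\sum_{k=1}^K \big(V^{\pi^k}(x_{1,k})-V^\star(x_{1,k})\big).$$

For PAC bounds the initial state is fixed, and we omit it. The symbols $\lesssim$ and $\gtrsim$ hide universal constants.

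**Distributional RL.** A hypothesis is a tuple $f=(f_1,\dots,f_H)$, where each $f_h(x,a)$ is a law on $[0,1]$ with a density against a fixed measure. We set $f_{H+1}=\delta_0$ and write $\bar p$ for the mean of a law $p$.

The greedy policy is $\pi^f_h(x)=\arg\min_a\bar f_h(x,a)$, with ties broken by a fixed rule that depends only on $f_h(x,\cdot)$. The predicted return is $p^f(x)=f_1(x,\pi^f_1(x))$. The backup $\mathcal T_hf_{h+1}(x,a)$ is the law of $c+y$, where $y\sim f_{h+1}(x',\pi^f_{h+1}(x'))$.

The recursion $Z^\star_h=\mathcal T_hZ^\star_{h+1}$ defines a tuple whose greedy policy is optimal. We write $Z^\star(x)$ for that policy's return and $\sigma_\star^2(x)=\mathrm{Var}(Z^\star(x))$.

**Distances and Entropic Risk.** Let $\mathsf h^2(p,q)=\int(\sqrt p-\sqrt q)^2$ and $D_\triangle(p\|q)=\int (p-q)^2/(p+q)$. Then $\mathsf h^2\le D_\triangle\le\min\{2,2\mathsf h^2\}$. For $\lambda\in(0,1]$, the entropic risk of $p$ is

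$$U_\lambda(p)=\lambda^{-1}\log \mathbb E_{z\sim p}\,e^{\lambda z}.$$

**Eluder Dimension.** Let $\Psi$ be a class of nonnegative functions and $\mathfrak D$ a family of distributions. Then $\dim(\Psi,\mathfrak D)$ is the greatest length of a sequence $\mu_1,\mu_2,\dots$ in $\mathfrak D$ such that, for some $\varepsilon\ge1/K$, every $t$ has a $\psi\in\Psi$ with

$$\mathbb E_{\mu_t}\psi>\varepsilon\ge\textstyle\sum_{i<t}\mathbb E_{\mu_i}\psi.$$

If this length is zero, we set the dimension to one.

## 4 Warmup: The Optimal Action's Variance in Contextual Bandits

Take $H=1$. We first show that optimism about the mean is not enough. Let $\Delta=1/(8\sqrt K)$. One action costs exactly $1/2$, and the other has cost $\mathrm{Ber}(1/2+\Delta)$. The class contains the truth and one alternative, in which the second cost is $\mathrm{Ber}(1/2-\Delta)$.

The KL divergence per round is at most $11\Delta^2$, so the two laws of the interaction are within $0.3$ in total variation. A confidence set of level $1-\delta$ therefore keeps the alternative throughout with probability at least $0.7-\delta$. On this event O-DISCO always selects the second action. Its output has error $1/(8\sqrt K)$, although $\sigma_\star^2=0$.

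Our remedy is to select the hypothesis in the confidence set that minimizes $U_\lambda(p^f(x_k))$, where $x_k$ is the current context. This is the penalized rule of Algorithm 1 below.

**Theorem 4.1.** *Let $H=1$, suppose the class contains the true cost law, and define $\beta$ and $d_{\rm RL}$ as in Section 5. For any $\lambda\in(0,1]$, with probability at least $1-\delta$, the penalized rule satisfies*

$$\mathrm{Reg}(K)\le\lambda\sum_{k}\sigma_\star^2(x_k)+\frac{54\,d_{\rm RL}\,\beta\log(2K)}{\lambda}.$$

### 4.1 Proof of Theorem 4.1

We use three inequalities, proved in Appendix A. Part (a) is Lemma 4.3 of Wang et al. (2024), up to constants.

**Lemma 4.2.** *Let $p,q$ be laws on $[0,1]$, let $\mathsf h=\mathsf h(p,q)$, and let $\lambda\in(0,1]$. Then:*

- *(a) $|\bar q-\bar p|\le 2\mathsf h\sqrt{\min\{\mathrm{Var}(p),\mathrm{Var}(q)\}}+\mathsf h^2$.*
- *(b) $\mathbb E_{z\sim q}\exp\big(\tfrac\lambda2(z-U_\lambda(p))\big)\le1+3\mathsf h^2$.*
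- *(c) $\bar p+\tfrac\lambda3\mathrm{Var}(p)\le U_\lambda(p)\le\bar p+\lambda\mathrm{Var}(p)$.*

Let $p_k$ and $q_k$ be the predicted and true cost laws of the action played in round $k$. Whenever the truth is in the confidence set, part (b) with Jensen's inequality, the selection rule and part (c) give

$$\bar q_k\le U_\lambda(p_k)+\tfrac6\lambda\mathsf h^2(p_k,q_k)\le V^\star(x_k)+\lambda\sigma_\star^2(x_k)+\tfrac6\lambda\mathsf h^2(p_k,q_k).\tag{2}$$

Summing over $k$ and applying Proposition 5.4 below with $H=1$ finishes the proof. ∎

## 5 Tight Second-Order Bounds for Online DistRL

Let $\mathcal F$ be a finite class of hypotheses and $\mathcal F_h$ the set of its $h$-th components. Put $N=\max_h|\mathcal F_h|\le|\mathcal F|$.

**Assumption 5.1 (Bellman Completeness).** $\mathcal T_h\mathcal F_{h+1}\subseteq\mathcal F_h$ for all $h$, and $Z^\star\in\mathcal F$.

For a product class, the second condition follows from the first. Both are used in the proof of (1).

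Let $\psi^f_h(x,a)=D_\triangle(f_h(x,a)\|\mathcal T_hf_{h+1}(x,a))$. Let $\mathfrak D_h$ contain the step-$h$ state-action distributions of the greedy policies, from all initial states. The Q-type dimension is

$$d_{\rm RL}=\max_h\dim(\{\psi_h^f:f\in\mathcal F\},\mathfrak D_h).$$

The V-type dimension $d_{\rm RL,V}$ uses the functions $x\mapsto A^{-1}\sum_a\psi^f_h(x,a)$ and the state distributions. These are the dimensions of Wang et al. (2024), restricted to greedy policies, which can only decrease them.

> **Algorithm 1.** Input: $K$, $\mathcal F$, $\beta$, a selection rule, and a flag UAE (uniform action exploration). Set $\mathcal C_0=\mathcal F$. In round $k$:
>
> 1. Observe $x=x_{1,k}$ and select $f^k\in\mathcal C_{k-1}$ by the given rule. If no hypothesis is feasible, choose arbitrarily.
>    - *Penalized rule with parameter $\lambda$:* minimize $U_\lambda(p^f(x))$.
>    - *Capped rule with caps $v_k$:* minimize $\bar p^f(x)$ subject to $\mathrm{Var}(p^f(x))\le v_k$.
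> 2. Let $\pi^k=\pi^{f^k}$, and collect a transition $(x_{h,k},a_{h,k},c_{h,k},x'_{h,k})$ for each $h$. Without UAE, take them from one rollout of $\pi^k$. With UAE, roll in $\pi^k$ separately for each $h$ and draw $a_{h,k}$ uniformly.
> 3. For each $h$ and $g'\in\mathcal F_{h+1}$, store a target $z^{g'}_{h,k}=c_{h,k}+y$. Here $y$ is drawn from $g'$ at $x'_{h,k}$ and its greedy action.
> 4. Let $\mathcal C_k$ contain every $f\in\mathcal F$ such that, for all $h$ and $g\in\mathcal F_h$,
> $$\prod_{i\le k}g\big(z^{f_{h+1}}_{h,i}\mid x_{h,i},a_{h,i}\big)\le e^\beta\prod_{i\le k}f_h\big(z^{f_{h+1}}_{h,i}\mid x_{h,i},a_{h,i}\big).$$
>
> Output the uniform mixture $\bar\pi$ of $\pi^1,\dots,\pi^K$.

With $v_k\equiv1$ the cap is vacuous, and we recover the selection rule of O-DISCO. For PAC learning, a validation step removes the parameter $\lambda$.

> **Algorithm 2.** Let $\mathcal J=\{2^{-j}:0\le j\le\lceil\log_2K\rceil\}$.
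>
> 1. For each $\lambda\in\mathcal J$, run the penalized rule to obtain a candidate $\bar\pi_\lambda$. Run the capped rule with $v_k\equiv1$ to obtain $\bar\pi_0$.
> 2. Execute each candidate $K$ more times. Compute the sample mean $\hat m$ and unbiased sample variance $\hat v$ of its returns.
> 3. Output the candidate $\hat\pi$ that minimizes $\hat m+\sqrt{2\hat v\beta/K}$.

For $\delta\in(0,1)$, set

$$\beta=\log(16HKN^2/\delta),\qquad \Gamma=H^2d\beta\log(2K),$$

where $d=d_{\rm RL}$ without UAE and $d=A\,d_{\rm RL,V}$ with UAE. We can now state our main result.

**Theorem 5.2 (Bounds with the optimal policy's variance).** *Under Assumption 5.1, each of the following holds with probability at least $1-\delta$.*

*(a) Algorithm 2 uses $O(K\log K)$ rounds and satisfies*

$$V^{\hat\pi}-V^\star\lesssim\sqrt{\frac{\min\{\sigma_\star^2,\overline{\mathrm{Var}}\}\,\Gamma}{K}}+\frac\Gamma K,$$

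*where $\overline{\mathrm{Var}}=\frac1K\sum_k\mathrm{Var}(Z^{\pi^k})$ refers to the run that produced $\bar\pi_0$.*

*(b) For any $\lambda\in(0,1]$, the penalized rule satisfies*

$$\mathrm{Reg}(K)\le\lambda\sum_k\sigma_\star^2(x_{1,k})+\frac{54\,\Gamma}\lambda.$$

*(c) If $v_k\ge\sigma_\star^2(x_{1,k})$ for all $k$, the capped rule satisfies*

$$\mathrm{Reg}(K)\le6\sqrt{\Gamma\sum_k\min\{v_k,\mathrm{Var}(Z^{\pi^k}(x_{1,k}))\}}+9\Gamma.$$

Part (a) needs no knowledge of $\sigma_\star^2$ or $d$. The PAC bound of Wang et al. (2024) has $\overline{\mathrm{Var}}$ in place of the minimum, and Section 4 shows that this can cost a factor of nearly $\sqrt K$. Part (c) with $v_k\equiv1$ gives (1) with $H^2$ in place of $H^{2.5}$, again with no side information. Section 6 shows that the parameter in part (b) cannot be removed.

With UAE, parts (b) and (c) bound the suboptimality of the policies $\pi^k$ and do not count the cost of the uniform actions.

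### 5.1 On low-rank MDPs

We consider rank-$r$ MDPs (Agarwal et al., 2020) with

$$P_h(\cdot\mid x,a)=\phi_h^\star(x,a)^\top\mu_h(\cdot),\qquad C_h(\cdot\mid x,a)=\phi_h^\star(x,a)^\top\mu'_h(\cdot).$$

The learner knows only a finite class $\Phi$ that contains every $\phi_h^\star$. All features have norm at most one, and $\int g\,d\mu_h$ and $\int g\,d\mu'_h$ have norm at most $\sqrt r\|g\|_\infty$. The low-rank corollary of Wang et al. (2024) also needs linear cost laws, because its linear class must contain $C_h$, the backup of $\delta_0$.

In this setting, it is better to test the entropic Bellman equation directly. Appendix C gives the algorithm and the proof.

**Theorem 5.3 (Every comparator in low-rank MDPs).** *There is an algorithm that uses $O(K\log K)$ UAE rounds and, with probability at least $1-\delta$, satisfies simultaneously for all policies $\tilde\pi$*

$$V^{\hat\pi}-V^{\tilde\pi}\le\tilde O\left(\sqrt{\frac{\mathrm{Var}(Z^{\tilde\pi})\,HAr\beta'}{K}}+\frac{HAr\beta'}{K}\right),\qquad\beta'=r+\log\frac{|\Phi|}{\delta}.$$

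The earlier corollary has horizon factors $H$ and $H^{2.5}$ where ours has $\sqrt H$ and $H$. It also requires costs on a grid of $M$ points, and it has $rM$ in place of $r$ in $\beta'$. We recover its rate by averaging our bound over the policies that O-DISCO plays.

### 5.2 Proof of Theorem 5.2

The first ingredient says that the predicted return law is accurate under any selection rule. It replaces the change-of-variance lemma of Wang et al. (2024), which is the source of their extra $\sqrt H$. The second ingredient handles validation. Both are proved in Appendix B.

**Proposition 5.4.** *Let $p_k=p^{f^k}(x_{1,k})$ and $q_k=Z^{\pi^k}(x_{1,k})$. With probability at least $1-2HN^2e^{-\beta}$, we have $Z^\star\in\mathcal C_k$ for all $k$, and*

$$\sum_k\mathsf h^2(p_k,q_k)\le9\Gamma,$$

*provided that every $f^k$ is selected from $\mathcal C_{k-1}$.*

**Lemma 5.5 (Validation).** *With probability at least $1-12Ke^{-\beta}$, both of the following hold.*

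*(i) Every candidate $\pi$ satisfies $V^{\hat\pi}-V^\pi\lesssim\sqrt{\mathrm{Var}(Z^\pi)\beta/K}+\beta/K$.*

*(ii) Suppose a policy $\tilde\pi$ and a number $G\ge\beta$ satisfy*

$$U_{\lambda/2}(Z^{\bar\pi_\lambda})\le U_\lambda(Z^{\tilde\pi})+\frac G{\lambda K}\quad\text{for all }\lambda\in\mathcal J.\tag{3}$$

*Then $V^{\hat\pi}-V^{\tilde\pi}\lesssim\sqrt{\mathrm{Var}(Z^{\tilde\pi})G/K}+G/K$.*

*Proof of part (b).* Since $Z^\star\in\mathcal C_{k-1}$, we have $U_\lambda(p_k)\le U_\lambda(Z^\star(x_{1,k}))$. Hence (2) holds in every round. Sum it and apply Proposition 5.4.

*Proof of part (c).* Since $Z^\star$ is feasible, $\bar p_k\le V^\star(x_{1,k})$ and $\mathrm{Var}(p_k)\le v_k$. By Lemma 4.2(a), the regret of round $k$ is at most

$$2\mathsf h(p_k,q_k)\sqrt{\min\{v_k,\mathrm{Var}(q_k)\}}+\mathsf h^2(p_k,q_k).$$

Sum over $k$, then apply Cauchy–Schwarz and Proposition 5.4.

*Proof of part (a).* There are at most $2K$ runs, so the total failure probability is at most $(4KHN^2+12K)e^{-\beta}\le\delta$.

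In the run with parameter $\lambda$, the law of $Z^{\bar\pi_\lambda}$ is $\frac1K\sum_kq_k$, and $U_\lambda(p_k)\le U_\lambda(Z^\star)$. Averaging Lemma 4.2(b) gives

$$\mathbb E\exp\big(\tfrac\lambda2(Z^{\bar\pi_\lambda}-U_\lambda(Z^\star))\big)\le1+27\Gamma/K.$$

Taking logarithms proves (3) for the optimal policy with $G=54\Gamma$. Lemma 5.5(ii) now gives the bound with $\sigma_\star^2$.

For the other bound, let $\rho_0=V^{\bar\pi_0}-V^\star$. Part (c) gives $\rho_0\lesssim\sqrt{\overline{\mathrm{Var}}\,\Gamma/K}+\Gamma/K$. Moreover,

$$\mathrm{Var}(Z^{\bar\pi_0})\le\mathbb E(Z^{\bar\pi_0}-V^\star)^2\le\overline{\mathrm{Var}}+\rho_0.$$

Apply Lemma 5.5(i) to $\bar\pi_0$ and use $\sqrt{\rho_0\beta/K}\le\rho_0+\beta/K$. ∎

## 6 Lower Bounds for Online DistRL

Fix integers $H\ge3$, $d\ge1$, $K$ and $A\ge(8HK)^4$. Put $\Gamma_0=(H-2)^2d\log A$, and assume $K\ge8\Gamma_0$.

An *instance* consists of an MDP with $A$ actions and a fixed initial state, together with a class $\mathcal F$ that is given to the learner. We require Assumption 5.1, $d_{\rm RL}\le44d$ and $N\le(A+1)H$. On every instance, Theorem 5.2 without UAE and with $\delta=1/K$ has $\Gamma\lesssim\Gamma_0\log K$.

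**Theorem 6.1.**

*(a) Let $\rho$ be any finitely supported law on $[0,1/2]$, with variance $\sigma^2$, and let $\eta>0$. There is a finite family of instances in which $Z^\star$ is a draw from $\rho$ plus an independent term in $[0,\eta]$. On average over this family, every $K$-episode learner has*

$$\frac{\mathbb E\,\mathrm{Reg}(K)}K\gtrsim\sqrt{\frac{\sigma^2\Gamma_0}K}+\frac{\Gamma_0}K\qquad\text{and}\qquad\mathbb E[V^{\hat\pi}-V^\star]\gtrsim\sqrt{\frac{\sigma^2\Gamma_0}K}+\frac{\Gamma_0}K.$$

*(b) Let $B\ge\Gamma_0$ and $v\in(0,1/4]$. Suppose a learner has expected regret at most $B$ on every instance with $\sigma_\star^2=0$. Then on some instance with $\sigma_\star^2\le v$,*

$$\mathbb E\,\mathrm{Reg}(K)\gtrsim Kv\,\Gamma_0/B.$$

**Tightness.** Part (a) matches both terms of Theorem 5.2(a) and (c), up to logarithms, in $K$, $H$, $d_{\rm RL}$, the per-step log-size $\log N$ and the optimal variance. Part (b) matches Theorem 5.2(b): for $B\ge54\Gamma$, the choice $\lambda=54\Gamma/B$ gives regret at most $B+54Kv\Gamma/B$. Thus PAC learning adapts to $\sigma_\star^2$ at a logarithmic price, while regret cannot.

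**Higher-order bounds.** Wang et al. (2024) ask whether DistRL admits bounds beyond second order. Part (a) holds for every $\rho$ and for arbitrarily small $\eta$. So, with these complexity measures, higher moments of the optimal return cannot improve the rate.

**The role of distributions.** Our regret bound also needs the distributional information in $\mathcal F$.

**Proposition 6.2.** *For every $K\ge2$, there is a family of bandit problems with $|\mathcal F|=2$, $d_{\rm RL}=1$ and $\sigma_\star^2=0$, on which the penalized rule with $\lambda=1$ has expected regret $O(\log^2K)$. Any learner that is given only the mean functions of $\mathcal F$ has expected regret at least $\sqrt K/64$ on some member of the family.*

Both results are proved in Appendix D.

## 7 Conclusion

We showed that online DistRL can pay for the optimal policy's variance alone, and we determined the minimax rate and the regret trade-off for the Q-type dimension. Like O-DISCO, our algorithms optimize over confidence sets, and we make no claim of computational efficiency. Our lower bounds use large action sets and do not address the V-type or low-rank rates.

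# Appendices

## A Proof of Lemma 4.2

Write $s=\sqrt q-\sqrt p$, so that $q-p=2s\sqrt p+s^2$. For any function $t$ with $|t|\le1$, Cauchy–Schwarz gives

$$\mathbb E_qt-\mathbb E_pt\le2\mathsf h\sqrt{\mathbb E_pt^2}+\mathsf h^2.\tag{4}$$

(a) Take $t(z)=\pm(z-\bar p)$ in (4), and then exchange $p$ and $q$.

(b) Take $t(z)=\exp(\frac\lambda2(z-U_\lambda(p)))-1$, so that $|t|\le\sqrt e-1<1$. By the definition of $U_\lambda$, we have $\mathbb E_p(1+t)^2=1$. Equivalently, $\mathbb E_pt=-\frac12\mathbb E_pt^2$. Hence (4) gives

$$\mathbb E_qt\le-\tfrac12\mathbb E_pt^2+2\mathsf h\sqrt{\mathbb E_pt^2}+\mathsf h^2\le3\mathsf h^2.$$

(c) For $|y|\le1$, we have $1+y+y^2/e\le e^y\le1+y+y^2$. Apply this to $y=\lambda(z-\bar p)$ and put $w=\lambda^2\mathrm{Var}(p)\le1/4$. Then

$$\frac w3\le\frac{w}{e+w}\le\log\Big(1+\frac we\Big)\le\lambda(U_\lambda(p)-\bar p)\le w.\qquad∎$$

## B RL Lemmas

**Lemma B.1 (Hellinger simulation).** *For any $f\in\mathcal F$ and $x_1$, with $\pi=\pi^f$,*

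$$\mathsf h^2(p^f(x_1),Z^\pi(x_1))\le H\sum_{h}\mathbb E_{\pi,x_1}[\psi_h^f(x_h,a_h)].$$

*Proof.* Run $\pi$ from $x_1$. Let $Q_h$ be the law of $c_1+\dots+c_{h-1}+y$, where $y\sim f_h(x_h,a_h)$. Then $Q_1=p^f(x_1)$ and $Q_{H+1}=Z^\pi(x_1)$.

By the Markov property, $Q_{h+1}$ is the law of the same sum with $y\sim\mathcal T_hf_{h+1}(x_h,a_h)$. The two constructions share the law of the trajectory up to $(x_h,a_h)$. Data processing therefore gives $\mathsf h^2(Q_h,Q_{h+1})\le\mathbb E_{\pi,x_1}\psi^f_h$. The triangle inequality for $\mathsf h$ and Cauchy–Schwarz finish the proof. ∎

**Lemma B.2 (Pigeonhole; Wang et al., 2023).** *Let the functions in $\Psi$ take values in $[0,2]$, and let $d'=\dim(\Psi,\mathfrak D)$. Suppose $\psi_k\in\Psi$ and $\mu_k\in\mathfrak D$ satisfy $\sum_{i<k}\mathbb E_{\mu_i}\psi_k\le B$ for all $k\le K$. Then*

$$\sum_k\mathbb E_{\mu_k}\psi_k\le1+2d'+d'B\log(2K).$$

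*Proof.* Fix $\varepsilon\ge1/K$ and create $\lfloor B/\varepsilon\rfloor+1$ empty lists. Process the indices $k$ with $\mathbb E_{\mu_k}\psi_k>\varepsilon$ in order. Append each to a list whose current members $i$ satisfy $\sum_i\mathbb E_{\mu_i}\psi_k\le\varepsilon$. Such a list exists by the hypothesis.

Every list has length at most $d'$, so there are at most $d'(B/\varepsilon+1)$ such indices. Integrate this count over $\varepsilon\in[1/K,2]$. The range $\varepsilon<1/K$ contributes at most one. ∎

Below we use Ville's inequality: a nonnegative supermartingale that starts at one ever exceeds $e^\beta$ with probability at most $e^{-\beta}$.

**Proof of Proposition 5.4.** Let $\nu_{h,i}$ be the law of $(x_{h,i},a_{h,i})$ given the earlier rounds and $x_{1,i}$. Given also this pair, $z^{g'}_{h,i}$ has law $\mathcal T_hg'(x_{h,i},a_{h,i})$.

First fix $h$ and $g\in\mathcal F_h$. The product $\prod_{i\le k}g/Z^\star_h$, evaluated at the targets of $Z^\star_{h+1}$, is a nonnegative supermartingale. If all of these at most $HN$ products stay at most $e^\beta$, then $Z^\star\in\mathcal C_k$ for all $k$.

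Next fix $h$ and a pair $(f_h,f_{h+1})$, and let $g=\mathcal T_hf_{h+1}\in\mathcal F_h$. At the $i$-th target of $f_{h+1}$, the conditional mean of $\sqrt{f_h/g}$ is $1-\frac12\mathbb E_{\nu_{h,i}}\mathsf h^2(f_h,g)$. Hence

$$\exp\Big(\tfrac12\sum_{i\le k}\mathbb E_{\nu_{h,i}}\mathsf h^2(f_h,g)\Big)\prod_{i\le k}\sqrt{f_h/g}$$

is a nonnegative supermartingale. There are at most $HN^2$ of these. With probability at least $1-2HN^2e^{-\beta}$, all supermartingales of both kinds stay at most $e^\beta$.

On this event, any $f\in\mathcal C_k$ has $\prod_{i\le k}\sqrt{f_h/g}\ge e^{-\beta/2}$, so the sum in the exponent is at most $3\beta$. Since $D_\triangle\le2\mathsf h^2$, we obtain

$$\sum_{i<k}\mathbb E_{\nu_{h,i}}\psi_h^{f^k}\le6\beta\quad\text{for all }h,k.$$

Without UAE, apply Lemma B.2 directly. With UAE, apply it to the action averages and use $\psi(x,a)\le\sum_{a'}\psi(x,a')$. In both cases,

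$$\sum_k\mathbb E_{\pi^k,x_{1,k}}\psi_h^{f^k}\le9d\beta\log(2K).$$

Sum over $h$ and apply Lemma B.1. ∎

**Proof of Lemma 5.5.** Consider $K$ i.i.d. samples in $[0,1]$ with mean $m$ and variance $\sigma^2$. By Theorems 4 and 10 of Maurer and Pontil (2009), with probability at least $1-6e^{-\beta}$,

$$|\hat m-m|\le\sqrt{\frac{2\hat v\beta}K}+\frac{7\beta}{3(K-1)},\qquad\sqrt{\hat v}\le\sigma+\sqrt{\frac{2\beta}{K-1}}.$$

Take a union bound over the at most $2K$ candidates. Then $V^{\hat\pi}$ is at most its own score plus $O(\beta/K)$. The score of any candidate $\pi$ is at most $V^\pi+O(\sqrt{\mathrm{Var}(Z^\pi)\beta/K}+\beta/K)$. This proves (i).

For (ii), let $\sigma^2=\mathrm{Var}(Z^{\tilde\pi})$. By (i), AM–GM, Lemma 4.2(c) and (3), every $\lambda\in\mathcal J$ satisfies

$$V^{\hat\pi}\le V^{\bar\pi_\lambda}+\tfrac\lambda6\mathrm{Var}(Z^{\bar\pi_\lambda})+O\Big(\frac\beta{\lambda K}\Big)\le V^{\tilde\pi}+\lambda\sigma^2+O\Big(\frac G{\lambda K}\Big).$$

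Choose $\lambda\in\mathcal J$ within a factor of two of $\min\{1,\sqrt{G/(K\sigma^2)}\}$, which lies in $[K^{-1/2},1]$. ∎

## C Proof for Low-Rank MDPs

**The function class.** Fix $\lambda\in\mathcal J$. For a function $u$ with values in $[0,1]$ and for $\gamma\in\{\lambda,\lambda/2\}$, define

$$\mathcal B^\gamma_hu(x,a)=\gamma^{-1}\log\mathbb E\big[e^{\gamma(c+\min_{a'}u(x',a'))}\mid x,a\big].$$

Since $c$ and $x'$ are conditionally independent, this function has the form

$$\gamma^{-1}\log\max\{1,\phi^\top w\}+\gamma^{-1}\log\max\{1,\phi^\top w'\}\tag{5}$$

with $\phi=\phi_h^\star$ and $\|w\|,\|w'\|\le e\sqrt r$.

Let $\mathcal G$ contain the functions (5) for both values of $\gamma$, all $\phi\in\Phi$, and all $w,w'$ in a minimal $\lambda/(4K)$-net of that ball. Every backup is then uniformly within $1/K$ of a member of $\mathcal G$. Since $\lambda\ge1/(2K)$,

$$|\mathcal G|\le N:=2|\Phi|(45\sqrt rK^2)^{2r}.$$

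Define $\beta$ from this $N$ as in Section 5, and let $\mathcal U=\{\min\{1,g\}:g\in\mathcal G\}$.

**The algorithm.** Hypotheses are tuples $u\in\mathcal U^H$, with $u_{H+1}=0$. We check their residuals against test functions, an idea used in offline RL by Zanette and Wainwright (2022). For a step-$h$ transition $(x,a,c,x')$ and $g\in\mathcal G$, put

$$W=e^{\frac\lambda2(c+\min_{a'}u_{h+1}(x',a')-u_h(x,a))}-1,\qquad b=\mathbf 1\{g(x,a)>u_h(x,a)\},\qquad X=b\Big(W+\frac{W^2}4\Big).$$

A hypothesis is feasible in round $k$ if $\sum_{i<k}X_i\le12\beta$ for all $h$ and $g$. Select a feasible $u^k$ that minimizes $\min_au_1(x_1,a)$, choosing arbitrarily if there is none. Collect UAE data with its greedy policy $\pi^k$.

After $K$ rounds, let $\bar\pi_\lambda$ be the uniform mixture of these policies. Do this for every $\lambda\in\mathcal J$, and then run steps 2 and 3 of Algorithm 2.

**Step 1: two pointwise bounds.** We have $W\in[e^{-1/2}-1,e-1]$, so $|X|\le3$ and $X^2\le\frac52bW^2$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives

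$$e^{X/10}\le1+\tfrac b{10}\big(W+\tfrac12W^2\big),\qquad e^{-X/10}\le1-\tfrac b{10}W.\tag{6}$$

**Step 2: optimism.** Define $Q_{H+1}=0$ and $Q_h=\mathcal B_h^\lambda Q_{h+1}$. By backward induction, $Q_h(x,a)$ is the smallest entropic risk of the cost-to-go from $(x,a)$ over all policies. In particular, it lies in $[0,1]$.

Choose $u_h^\circ\in\mathcal U$ within $1/K$ of $Q_h$. For the hypothesis $u^\circ$,

$$\mathbb E[(1+W)^2\mid x,a]\le e^{2/K}\le1+4/K.$$

By (6), $\mathbb E[e^{X/10}\mid x,a]\le e^{1/(5K)}$. Ville's inequality bounds all partial sums of $X$ by $10\beta+2\le12\beta$, for all $h$ and $g$, except with probability $HNe^{-\beta}$. Hence $u^\circ$ is always feasible, and

$$\min_au_1^k(x_1,a)\le U_\lambda(Z^{\tilde\pi})+1/K\quad\text{for all }k\text{ and }\tilde\pi.\tag{7}$$

**Step 3: cumulative residuals.** For any $u$, let

$$m_h^u(x,a)=\mathbb E[W\mid x,a]=e^{\frac\lambda2(\mathcal B_h^{\lambda/2}u_{h+1}-u_h)(x,a)}-1,\qquad\ell_h^u=\max\{m_h^u,0\}\in[0,2].$$

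Take $g\in\mathcal G$ within $1/K$ of $\mathcal B_h^{\lambda/2}u_{h+1}$. Wherever $b\ne\mathbf 1\{m^u_h>0\}$, we have $|m_h^u|\le1/K$. Thus $b\,m_h^u\ge\ell_h^u-1/K$ everywhere.

With $\nu_{h,i}$ as in Appendix B, the second bound in (6) shows that

$$\exp\Big(\tfrac1{10}\sum_{i\le k}\big(\mathbb E_{\nu_{h,i}}\ell_h^u-X_i-1/K\big)\Big)$$

is a supermartingale. Apply Ville's inequality to each triple $(h,u_h,u_{h+1})$. Except with probability $HN^2e^{-\beta}$, every hypothesis that is feasible in round $k$ satisfies $\sum_{i<k}\mathbb E_{\nu_{h,i}}\ell^u_h\le23\beta$.

For $h\ge2$ and any state function $\psi$ with values in $[0,2]$,

$$\mathbb E_\pi\psi(x_h)=\Big\langle\mathbb E_\pi\phi^\star_{h-1}(x_{h-1},a_{h-1}),\int\psi\,d\mu_{h-1}\Big\rangle.$$

The two vectors have norms at most $1$ and $2\sqrt r$. Every $\ell_1$ eluder sequence is an $\ell_2$ eluder sequence. The $\ell_2$ eluder dimension of this $r$-dimensional linear class at scale $1/K$ is $O(r\log(2rK))$ (Russo and Van Roy, 2013). For $h=1$ the dimension is one. Applying Lemma B.2 to the action averages of $\ell^u_h$ therefore gives

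$$S:=\sum_{k,h}\mathbb E_{\pi^k}\ell_h^{u^k}\lesssim HAr\beta\log^2(2rK).$$

**Step 4: from residuals to returns.** Along a trajectory of $\pi^k$, the residuals of $u^k$ telescope:

$$Y:=\prod_h(1+W_h)=\exp\big(\tfrac\lambda2(Z^{\pi^k}-\min_au_1^k(x_1,a))\big)\le2.$$

Write $\ell_h=\ell_h^{u^k}(x_h,a_h)$. Each factor $(1+W_h)/(1+\ell_h)$ is positive and has conditional mean at most one, so $\mathbb E[Y/\prod_h(1+\ell_h)]\le1$. Since $1/\prod_h(1+\ell_h)\ge1-\sum_h\ell_h$, it follows that

$$\mathbb EY\le1+2\sum_h\mathbb E\ell_h.$$

Use (7), average over $k$, and take logarithms. For every $\tilde\pi$, this gives

$$U_{\lambda/2}(Z^{\bar\pi_\lambda})\le U_\lambda(Z^{\tilde\pi})+\frac1K+\frac{4S}{\lambda K}.$$

This is (3) with $G=O(HAr\beta\log^2(2rK))$. The failure probabilities sum to at most $\delta$, as in Section 5.2. Since $\beta=\tilde O(\beta')$, Lemma 5.5(ii) proves Theorem 5.3. ∎

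## D Proofs for Lower Bounds

The hard MDP offers a safe action and a combination lock. Each wrong action in the lock moves the final cost law by a small Hellinger step, and these steps add up. A weak side signal keeps the eluder dimension small but reveals the correct actions too slowly to help.

Fix an integer $n$ with $8\Gamma_0\le n\le K+1$, and set

$$L=H-2,\qquad\alpha^2=\frac{\log A}{2n},\qquad\tau=\alpha\sqrt d,\qquad\varepsilon=L\tau=\sqrt{\frac{\Gamma_0}{2n}}\le\frac14.$$

**Step 1: a path of cost laws.** Let $m=\bar\rho$. If $\sigma\ge\varepsilon$, put $\chi(z)=(z-m)\sqrt{\rho(z)}/\sigma$. Otherwise, put $\chi(z)=\mathbf 1\{z=3/4\}$. In both cases $\chi$ is a unit vector orthogonal to $\sqrt\rho$.

For $t\in[0,\varepsilon]$, the vector $\cos t\,\sqrt\rho+\sin t\,\chi$ is nonnegative. In the first case this holds because $|z-m|\sin t/\sigma\le1/2\le\cos t$. Its square is a probability law $\rho^t$, and

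$$\mathsf h^2(\rho^t,\rho^{t'})=2-2\cos(t-t').$$

In the first case, $\bar\rho^t-m=\sigma\sin2t+\zeta\sin^2t$, where $\zeta=\mathbb E_\rho(z-m)^3/\sigma^2\in[-\frac12,\frac12]$. Its derivative is at least $2\sigma\cos\frac12-t\ge\frac34\sigma$. In the second case, $\bar\rho^t-m=(\frac34-m)\sin^2t\ge t^2/5$. So the mean is strictly increasing in both cases, and

$$\Delta:=\tfrac12(\bar\rho^\varepsilon-m)\ge(\sigma\varepsilon+\varepsilon^2)/20.\tag{8}$$

In this appendix, write $\rho_j=\rho^{j\tau}$ for $0\le j\le L$.

**Step 2: the MDPs.** Decrease $\eta$ below $1/4$ and below the smallest gap between points of $\mathrm{supp}(\rho)\cup\{3/4\}$. Let $\xi_h=\eta\sum_{t=h}^{H-1}2^{-t}b_t$, where the $b_t$ are independent fair bits.

An MDP is indexed by $\theta=(\theta_2,\dots,\theta_{H-1})$, where either $\theta\in[A]^L$ or $\theta=0$. Lock states are pairs $(j,s)$. The level $j$ is at most $h-2$ at step $h$. The vector $s\in\{\pm1\}^A$ is drawn uniformly and afresh at every step, and we set $s_0=0$.

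- At step 1, action 1 is *safe*. It costs exactly $m+\Delta+\mathbb E\xi_2$ and leads to an absorbing state with zero cost. Every other action costs zero and enters the lock at level 0.
- At step $h\in\{2,\dots,H-1\}$, action $a$ in state $(j,s)$ costs $\eta2^{-h}b$, where $b\sim\mathrm{Ber}((1+\alpha s_{\theta_h})/2)$. The next level is $j+\mathbf 1\{a\ne\theta_h\}$.
- At step $H$, the cost at level $j$ has law $\rho_j$.

Total costs lie in $[0,1]$. If $\theta\in[A]^L$, the optimal policy enters the lock and plays $\theta$. Its return is a draw from $\rho$ plus $\xi_2$, and the safe action is worse by $\Delta$. If $\theta=0$, the safe action is optimal, $\sigma_\star^2=0$, and entering the lock is worse by $\Delta$.

**Step 3: the class.** All hypotheses predict $\delta_0$ at the absorbing state. Let $\mathcal F_H=\{C_H\}$.

For $2\le h\le H-1$, let $\mathcal F_h$ consist of the functions $f_h^{i,o}$ with $0\le i\le A$ and $0\le o\le H-1-h$. Here $f_h^{i,o}((j,s),a)$ is the law of the independent sum

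$$Y+\eta2^{-h}b+\xi_{h+1},\qquad Y\sim\rho_{j+o+\mathbf 1\{a\ne i\}},\quad b\sim\mathrm{Ber}\big((1+\alpha s_i)/2\big).$$

Let $\mathcal F_1=\{f_1^o:0\le o\le L\}$. The function $f_1^o$ predicts the safe cost at action 1. At every other action, it predicts a draw from $\rho_o$ plus $\xi_2$. Let $\mathcal F=\prod_h\mathcal F_h$, which does not depend on $\theta$.

The greedy action of $f_{h+1}^{i,o}$ is $i$ when $i\ne0$, and its bit becomes fair after averaging over the next $s$. Therefore

$$\mathcal T_{H-1}C_H=f_{H-1}^{\theta_{H-1},0},\qquad\mathcal T_hf_{h+1}^{i,o}=f_h^{\theta_h,\,o+\mathbf 1\{i=0\}}\ \ (2\le h\le H-2),\qquad\mathcal T_1f_2^{i,o}=f_1^{o+\mathbf 1\{i=0\}}.$$

So Assumption 5.1 holds, and $N\le(A+1)H$.

**Step 4: the dimension is at most $44d$.** Every error function vanishes under a policy that takes the safe action. Hence an eluder sequence contains only distributions of policies that enter the lock.

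We claim that for each error function $\psi$, its expectations under any two such distributions differ by a factor of at most $44d$. Given the claim, the last element of an eluder sequence of length $t$ satisfies

$$\mathbb E_{\mu_t}\psi>(t-1)\,\mathbb E_{\mu_t}\psi/(44d),$$

which gives $t\le44d$.

The claim is immediate at steps 1 and $H$. At the other steps, $\psi=D_\triangle(f_h^{i,o}\|f_h^{i',o'})$. By the choice of $\eta$, the sum in Step 3 determines each of its summands. The Hellinger affinity therefore factorizes, and

$$\max\{I,J\}\le\psi\le2(I+J),$$

where $I$ and $J$ are the squared Hellinger distances between the two laws of $Y$ and of $b$, respectively.

Put $\kappa=o-o'+\mathbf 1\{a\ne i\}-\mathbf 1\{a\ne i'\}$. Then $I=2-2\cos(\kappa\tau)\in[\kappa^2\tau^2/2,\kappa^2\tau^2]$.

If $i\ne i'$, the triangular discrimination between the bits has mean $\alpha^2$ over $s$ when both indices are nonzero. It equals $\alpha^2/(2-\alpha^2/2)$ when one index is zero. In either case $\mathbb EJ\in[\alpha^2/4,\alpha^2]$.

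Let $g=|o-o'|$. There are three cases.

- If $i=i'$, then $J=0$ and $I$ is constant. The factor is at most 2.
- If $i\ne i'$ and $g\le1$, then $\alpha^2/4\le\mathbb E\psi\le8\tau^2+2\alpha^2$. The factor is at most $32d+8$.
- If $i\ne i'$ and $g\ge2$, then $g/2\le|\kappa|\le3g/2$. Hence $\max\{g^2\tau^2/8,\alpha^2/4\}\le\mathbb E\psi\le\frac92g^2\tau^2+2\alpha^2$, and the factor is at most 44.

**Step 5: $n$ visits reveal little.** We use the standard second-moment method for mixtures. Stop the interaction when it ends or when the learner chooses to enter the lock for the $(n+1)$-st time. A *hit* occurs when the learner plays $\theta_h$ at step $h$ inside the lock.

Let $\mathbb P_0$ be the law under $\theta=0$, and let $\bar{\mathbb P}$ be the law under a uniform $\theta\in[A]^L$. We claim that every event $E$ of the stopped interaction satisfies

$$\bar{\mathbb P}(E\text{ and no hit})\ge\mathbb P_0(E)-1/4.\tag{9}$$

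Draw in advance the pairs $(s^{h,t},b^{h,t})$ to be used at step $h$ of the $t$-th visit, for $t\le n$. They are uniform under $\mathbb P_0$. Under $\theta$, their density is $\prod_h\Lambda_{h,\theta_h}$, where

$$\Lambda_{h,i}=\prod_{t\le n}\big(1+\alpha s_i^{h,t}(2b^{h,t}-1)\big).$$

For each $h$, these variables are independent over $i$ under $\mathbb P_0$. They have mean one and second moment $(1+\alpha^2)^n\le\sqrt A$.

Given the pairs and all other random seeds, the runs under $0$ and under $\theta$ agree until the first hit. Let $T_h$ be the set of at most $n$ actions tried at lock step $h$ in the run under $0$. Averaging over $\theta$ gives

$$\bar{\mathbb P}(E\text{ and no hit})=\mathbb E_0\Big[\mathbf 1_E\prod_hR_h\Big],\qquad R_h=\frac1A\sum_{i\in[A]\setminus T_h}\Lambda_{h,i}.$$

By Cauchy–Schwarz,

$$\mathbb E_0(1-R_h)_+\le\mathbb E_0\Big|1-\frac1A\sum_i\Lambda_{h,i}\Big|+\frac{\sqrt n}A\,\mathbb E_0\Big(\sum_i\Lambda_{h,i}^2\Big)^{1/2}\le(1+\sqrt n)A^{-1/4}.$$

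Finally, $\prod_hR_h\ge1-\sum_h(1-R_h)_+$, and $L(1+\sqrt n)A^{-1/4}\le1/4$ because $A\ge(8HK)^4$. This proves (9).

**Proof of Theorem 6.1(a).** Take $n=K+1$ and the family $\theta\in[A]^L$. Execute $\hat\pi$ as episode $K+1$.

Define the excess of an episode to be $\Delta$ if it is safe, and $\bar\rho_j-m$ if it ends at level $j$. The excess is nonnegative, and its conditional mean is the suboptimality of the policy played. If there is no hit, every excess is at least $\Delta$. By (9), this has probability at least $3/4$.

Each of the $K+1$ policies therefore has expected suboptimality at least $3\Delta/4$. Now apply (8). ∎

**Proof of Theorem 6.1(b).** Let $\rho$ be uniform on $\{0,\sqrt v\}$, so that $\sigma^2=v/4$. Take $\eta$ small enough that $\sigma_\star^2\le v$. Set

$$n=\big\lceil8000B^2/(\sigma^2\Gamma_0)\big\rceil\ge8\Gamma_0.$$

Then $\sigma\sqrt{\Gamma_0/n}\gtrsim v\Gamma_0/B$. If $n>K/2$, part (a) already gives the claim.

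Otherwise, use the construction with this $n$. By (8), $n\Delta\ge2B$. Under $\theta=0$, the expected regret is $\Delta$ times the expected number of visits to the lock, and it is at most $B$. Let $E$ be the event of at most $n$ visits. Markov's inequality gives $\mathbb P_0(E)\ge1/2$, so $\bar{\mathbb P}(E)\ge1/4$ by (9).

On $E$, at least $K/2$ episodes are safe. Hence some $\theta\in[A]^L$ has expected regret at least $K\Delta/8\gtrsim Kv\Gamma_0/B$. ∎

**Proof of Proposition 6.2.** Let $\Delta=1/(8\sqrt K)$, and index the actions by $(g,i)\in\{\pm1\}\times[8K]$. In problem $(\omega,i^\ast)$, action $(g,i)$ has mean cost $1/2-\omega g\Delta$. Action $(\omega,i^\ast)$ is deterministic, and all other costs are Bernoulli.

The class consists of the two problems $(\pm1,i^\ast)$, and ties are broken toward smaller variance, so $\sigma_\star^2=0$. There is only one nonzero error function, so $d_{\rm RL}=1$. Theorem 4.1 with $\lambda=1$ and $\delta=1/K$ gives the upper bound.

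The two mean functions do not depend on $i^\ast$. Fix a learner that sees only these functions, and let $\mathbb Q_\omega$ be the law of the interaction when all costs are Bernoulli. As in Section 4, $\mathbb Q_{+1}$ and $\mathbb Q_{-1}$ are within $0.3$ in total variation. So for some $\omega$, with $\mathbb Q_\omega$-probability at least $1/4$, the learner plays the worse group at least $K/2$ times.

By averaging, some action $(\omega,i^\ast)$ is ever played with $\mathbb Q_\omega$-probability at most $1/8$. Problem $(\omega,i^\ast)$ agrees with $\mathbb Q_\omega$ until that action is played. In this problem, the regret is therefore at least $K\Delta=\sqrt K/8$ with probability at least $1/8$. ∎
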